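# How Many Classifiers Does a Conditional Quantile Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quanting reduction of Langford, Oliveira and Zadrozny predicts a quantile from $n$ binary classifiers, with regret at most the classification regret plus $O(1/n)$. We determine how far the additive term can be improved. Up to logarithmic factors, the optimum is $n^{-3/2}$ for deterministic reductions and $n^{-2}$ for randomized ones. With $k$ stages of $n$ classifiers, for any fixed $k$, the optima are $n^{-3k/2}$ and $n^{-2k}$. The upper bounds hold for arbitrarily erroneous classifiers and asymptotically keep the regret constant of Quanting. The lower bounds hold even if every classifier is replaced by an exact conditional expectation.

## 1 Introduction

In quantile regression, we observe examples $(x,y)$ from a distribution $D$ over $X\times[0,1]$ and want to predict the $q$-quantile of $y$ given $x$. The Quanting algorithm [7] does this with a binary classification learner. For each threshold $t$ it trains a classifier on the label $I(y\ge t)$, and it averages the answers. The quantile regret of the average is at most the importance-weighted regret of the classifiers.

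That statement concerns a continuum of classifiers. With only $n$ of them, the bound acquires an additive term of order $1/n$, which remains even if the classifiers are perfect. We call this term the *residual*. Since $n$ bits can name $2^n$ predictions, one might expect a much smaller residual to be possible. The difficulty is that a perfect classifier reports only the sign of a conditional expectation. Training on a binary digit of $y$, for instance, does not reveal the corresponding digit of the median.

This paper finds the best possible residual, up to logarithmic factors. For a residual of $\varepsilon$ in a single stage of training, the number of classifiers that is necessary and sufficient is:

1. $\varepsilon^{-1}$, if the labels are thresholds of $y$, as in Quanting;
2. $\varepsilon^{-2/3}$, if the labels and weights are arbitrary but fixed;
3. $\varepsilon^{-1/2}$, if they may be drawn at random.

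With $k$ stages of training, the number needed per stage is the $k$th root of these quantities.

Gopalan et al. [5] obtained the exponent $2/3$ for approximating convex losses from real-valued statistics. Our algorithm shows that signs suffice, and that errors in the signs can be charged to classification regret. Our lower bounds apply to every way of choosing and decoding the statistics, including adaptive and randomized ones.

## 2 Basic Details

Fix $0<q<1$ and put $\bar q=\min(q,1-q)$. The quantile loss is $l_q(y,t)=q(y-t)_++(1-q)(t-y)_+$. For a distribution $p$ on $[0,1]$, usually $D|x$, write

$$G(t)=p([0,t))-q,\qquad L(t)=E_{y\sim p}\,l_q(y,t),\qquad \mathrm{reg}_p(t)=L(t)-\min L .$$

The function $G$ is nondecreasing, $|G|\le1$, and

$$L(t')-L(t)=\int_t^{t'}G. \tag{1}$$

All functions and decision rules below are assumed measurable.

**Definition 1** *(Binary problem)* A *problem* is a bounded function $a:[0,1]\to\mathbb R$. It gives the example $(x,y)$ the label $I(a(y)>0)$ and the importance weight $|a(y)|$. Under $p$, the answer $b\in\{0,1\}$ has importance-weighted regret $(E_pa)_+-b\,E_pa$. We call $a$ a *threshold problem* if, for some $t$, we have $a(y)\le0$ for $y<t$ and $a(y)\ge0$ for $y\ge t$.

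**Definition 2** *(Reduction)* A *$(k,n)$-reduction* trains at most $n$ classifiers in each of $k$ stages. The problems applied to $(x,y)$ in a stage may depend on the answers of earlier classifiers at $x$. The prediction $Q(x)\in[0,1]$ is a function of all the answers at $x$. A *randomized* reduction may also toss fresh coins at the start of each stage and before predicting.

**Definition 3** *(Residual)* Let $r(x)$ be the sum of the regrets of all the answers at $x$ under $D|x$. A reduction has *residual* $\varepsilon$ if

$$E\,\mathrm{reg}_{D|x}(Q(x))\le E\,r(x)+\varepsilon \tag{2}$$

for all $D$ and all classifiers. The expectations are over $x$ and the coins. A classifier may depend arbitrarily on $D$ and on the coins tossed so far.

### 2.1 The Optimal Residual

Inequality (2) must be read together with the scale of the weights. Quanting gives an example total weight

$$w(y)=\int_0^1|q-I(y<t)|\,dt=qy+(1-q)(1-y),$$

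and our reductions keep this scale.

**Theorem 1** *(Optimal Residual) Fix $q$ and $k$. As $n\to\infty$, the best residual of a $(k,n)$-reduction satisfies the following bounds.*

| Reduction | Lower bound | Upper bound |
|---|---|---|
| Threshold problems only, with or without coins | $\Omega(n^{-k})$ | $O(n^{-k})$ |
| Deterministic | $\Omega(n^{-3k/2})$ | $O(n^{-3k/2}\log^{4k}n)$ |
| Randomized | $\Omega(n^{-2k})$ | $O(n^{-2k}\log^{6k}n)$ |

*The upper bounds use total weight at most $w(y)+O(1/\log n)$ per example. The lower bounds allow arbitrary weights and use classifiers of zero regret.*

Since the lower bounds have $r=0$, they survive if $E\,r(x)$ in (2) is replaced by any function of it that vanishes at zero.

## 3 An Algorithm

Each stage runs Quanting on a mesh, which narrows the prediction to a window of about two cells. It then uses an estimate of $G$ to choose within the window. The estimate is trained at the same time as the mesh, so it must cover every possible window.

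### 3.1 Counters

A *counter* for a set $U\subseteq[0,1]$, with step $\eta$ and range $[\alpha,\alpha+T\eta]$, consists of the $T$ problems

$$I(y\in U)-\tau_i,\qquad \tau_i=\alpha+(i-\tfrac12)\eta,\quad 1\le i\le T .$$

Given answers $b_i$, its *reading* is $\alpha+\eta\sum_ib_i$. If $\tau_i\le0$ we set $b_i=1$, and if $\tau_i\ge1$ we set $b_i=0$. These answers have zero regret and need no training. Every remaining problem has weight at most $1$.

Small masses are cheap to measure, because a short range suffices. Large masses are expensive, and we do not know where they lie. We therefore find the mass of a set by subtracting everything else from the total. Hashing cuts the complement into logarithmically many pieces, and the pieces of which there are $2^\ell$ possibilities typically carry a $2^{-\ell}$ fraction of the mass. Every level $\ell$ then costs the same number of classifiers.

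### 3.2 The sketch

Put $M=\lceil2k\log_2n\rceil$ and $\gamma=2^{-M}$. The *grid* consists of the multiples of $\gamma$ in $[0,1]$. The *dyadic intervals of generation $d$*, for $0\le d\le M$, are the sets $[i2^{-d},(i+1)2^{-d})$ with $0\le i<2^d$.

We use hash functions $H_1,\dots,H_R$ from dyadic intervals to $\{0,1\}^B$, where

$$R=12M2^B\ \text{ (deterministic case)},\qquad R=96M\ \text{ (randomized case)}.$$

In each case $B$ is the largest integer with $66M^3R2^B\le n/2$. For large $n$ we have $1\le B<M$.

In the randomized case, all hash values are independent and uniform, and they are redrawn in each stage. In the deterministic case we fix functions such that, for all distinct dyadic intervals $A,A'$ and all $0\le\ell\le B$,

$$\#\{i: H_i(A)\text{ and }H_i(A')\text{ share their first }\ell\text{ bits}\}\le2R2^{-\ell}. \tag{3}$$

Such functions exist. For random functions, a Chernoff bound shows that each instance of (3) fails with probability at most $\exp(-R2^{-B}/3)=e^{-4M}$, and there are at most $M2^{2M+1}<e^{4M}$ instances.

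Let $J=[u,v]$ have grid endpoints, and let $\sigma>0$. The *sketch for $(J,\sigma)$* consists of the following counters, all with step $\eta=\sigma2^{-B}$.

- There are $R$ counters for $[0,u)$, each with range $[q-\sigma,q+\sigma]$.
- For each generation $d$, each $i\le R$ and each bit string $\omega$ of length $\ell\in\{0,\dots,B\}$, there is one counter with range $[0,32M\sigma2^{-\ell}]$. Its set is the union of $A\cap[u,v)$ over the intervals $A$ of generation $d$ for which $H_i(A)$ begins with $\omega$. We denote its reading by $C_{d,i}(\omega)$.

The number of problems is at most $2R2^B+(M+1)R(B+1)\cdot32M2^B\le66M^3R2^B\le n/2$.

To decode, let $A$ have generation $d$, and let $\omega_{i,\ell}$ be the first $\ell$ bits of $H_i(A)$ with the last of them flipped. Estimate $p(A\cap[u,v))$ by a median, over $i$, of

$$C_{d,i}(\text{empty string})-\sum_{\ell=1}^BC_{d,i}(\omega_{i,\ell}). \tag{4}$$

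For a grid point $t\in J$, write $[0,t)$ as a disjoint union of at most $M$ dyadic intervals of distinct generations. Define $\hat G(t)$ as the sum of their estimates, plus a median reading of the counters for $[0,u)$, minus $q$.

### 3.3 Training and prediction

Set

$$m=\lfloor n/2\rfloor,\qquad \delta=22M^22^{-B},\qquad \lambda_s=(4/m)^s,\qquad \sigma_s=(4\delta)^s .$$

By the choice of $B$, we have $\delta=O(M^4/\sqrt n)$ in the deterministic case and $\delta=O(M^6/n)$ in the randomized case. For each $x$ the algorithm maintains nested intervals $J_s(x)$ with grid endpoints, starting from $J_0=[0,1]$.

---

**Algorithm 1** Train (stage $s$)

1. For each example $(x,y)$, compute $J=J_{s-1}(x)$ by Algorithm 2. If $J$ is a point, give the example weight zero. Otherwise:

   (a) Split $J$ into $m$ equal cells $J^1,\dots,J^m$, and form the *mesh problems* $a_i(y)=\int_{J^i}(q-I(y<t))\,dt$.

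   (b) Form the problems of the sketch for $(J,\sigma_{s-1})$, each multiplied by $16\lambda_s/R$.

2. Train one classifier for each position in this list of problems.

---

**Algorithm 2** Predict (features $x$)

1. For $s=1,\dots,k$, let $J=J_{s-1}=[u,v]$. If $u=v$, set $J_s=J$. Otherwise:

   (a) Put $h=|J|/m$ and $Q_0=u+h\sum_ib_i$, where the $b_i$ are the mesh answers.

   (b) Let $W$ be the smallest interval with grid endpoints containing $J\cap[Q_0-h,Q_0+h]$.

   (c) Compute $\hat G$ from the sketch answers. Let $u'$ be the first grid point of $W$ with $\hat G\ge-\sigma_s/2$, or the right end of $W$ if there is none.

   (d) Let $v'$ be the last grid point of $W$ to the right of $u'$ with $\hat G\le\sigma_s/2$, or $u'$ if there is none. Set $J_s=[u',v']$.

2. Return the left end of $J_k$.

---

We have $J_s\subseteq W\subseteq J_{s-1}$. Since $\gamma\le m^{-k}\le\lambda_{s-1}/m$, induction gives $|J_s|\le|W|\le2h+2\gamma\le\lambda_s$, whatever the answers are.

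## 4 Analysis of the Reduction

Fix $x$ and let $p=D|x$. The first lemma applies the rearrangement argument of [7] to the mesh.

**Lemma 1** *(Mesh) If the mesh answers have total regret $\rho$, then $\min_WL\le\min_JL+\rho$.*

*Proof:* Let $\theta$ minimize $L$ on $J$, and choose a cell containing $\theta$. Put $c(t)=I(t<\theta)$ on that cell and $c(t)=b_i$ on each other cell $J^i$. The point $Q'=u+\int_Jc$ lies in $J$ and within $h$ of $Q_0$, so $Q'\in W$.

Monotonicity of $G$ gives $\int_J(c(t)-I(t<Q'))(G(t)-G(Q'))\,dt\ge0$, that is, $\int_u^{Q'}G\le\int_JcG$. By (1),

$$L(Q')-L(\theta)\le\int_J\big(c(t)-I(t<\theta)\big)G(t)\,dt .$$

The chosen cell contributes zero. Each other cell contributes the regret of its answer, because $E_pa_i=-\int_{J^i}G$, while $G\le0$ on $(u,\theta)$ and $G\ge0$ on $(\theta,v)$. ∎

**Lemma 2** *(Sketch) Suppose $|G|\le\sigma$ on $J$. Then for all answers to the unscaled sketch problems, with total regret $\rho$, and all grid points $t\in J$,*

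$$|\hat G(t)-G(t)|\le\delta\sigma+4\rho/R .$$

*In the randomized case, this conclusion holds with probability at least $1-\gamma$ over the hash functions.*

*Proof:* We first show that a counter whose range contains $p(U)$ has error at most $3\eta$ plus its regret. The answers $I(p(U)>\tau_i)$ would give error at most $\eta/2$. At most two indices have $|p(U)-\tau_i|<\eta$. A different answer at any other index moves the reading by $\eta$ and has regret at least $\eta$.

Now fix $A$ of generation $d$. Let $z_{i,\ell}$ be the sum of $p(A'\cap[u,v))$ over the intervals $A'\ne A$ of that generation whose hash under $H_i$ shares its first $\ell$ bits with $H_i(A)$. Call $i$ *good for $A$* if

$$z_{i,\ell}\le16M\sigma2^{-\ell}\quad\text{for all }0\le\ell\le B .$$

The total mass is $p([u,v))=G(v)-G(u)\le2\sigma$. Under (3), the average of $z_{i,\ell}$ over $i$ is therefore at most $4\sigma2^{-\ell}$. Markov's inequality and $B+1\le M$ show that at least $3R/4$ indices are good.

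For random functions, $Ez_{i,\ell}\le2\sigma2^{-\ell}$, so the indices are independently bad with probability at most $1/8$. By Hoeffding's inequality, more than $R/4$ are bad with probability at most $e^{-R/32}=e^{-3M}$. There are fewer than $2^{M+1}$ dyadic intervals, and $2^{M+1}e^{-3M}\le\gamma$. We may thus assume that every $A$ has at least $3R/4$ good indices. This event does not involve the answers.

If the readings were exact, (4) would equal $p(A\cap[u,v))+z_{i,B}$. Let $i$ be good. The set for $\omega_{i,\ell}$ has mass at most $z_{i,\ell-1}\le32M\sigma2^{-\ell}$, and the set for the empty string has mass at most $2\sigma$. So all counters in (4) are in range, and the error of (4) is at most

$$3(B+1)\eta+16M\eta+\rho_{d,i}\le19M\eta+\rho_{d,i},$$

where $\rho_{d,i}$ is the total regret of the counters indexed by $(d,i)$.

At least $R/2$ of the values (4) have error at least that of their median. At least $R/4$ of these have good indices, and one of those has $\rho_{d,i}\le4\rho_d/R$, where $\rho_d=\sum_i\rho_{d,i}$. Hence the median has error at most $19M\eta+4\rho_d/R$. Likewise, the median reading for $[0,u)$ has error at most $3\eta$ plus $4/R$ times the regret of those $R$ counters.

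The sum defining $\hat G(t)$ uses each generation at most once. Its error is therefore at most $(19M^2+3)\eta+4\rho/R\le\delta\sigma+4\rho/R$. ∎

The next lemma says that a stage either shrinks the slope of $L$, or incurs enough regret to pay for any prediction that remains possible.

**Lemma 3** *(One Stage) Suppose $J=J_{s-1}$ is not a point, $|G|\le\sigma_{s-1}$ on $J$, and the conclusion of Lemma 2 holds. Let $r_s$ be the total regret of stage $s$ at $x$. Then at least one of the following is true:*

*(a) $|G|\le\sigma_s$ on $J_s$, and $\min_{J_s}L\le\min_JL+r_s+\gamma$;*

*(b) $\max_{J_s}L\le\min_JL+r_s+\gamma$.*

*Proof:* Let $e$ be the largest value of $|\hat G-G|$ at a grid point of $W$, and let $\theta$ minimize $L$ on $W$. Grid points of $W$ to the left of $u'$ have $\hat G<-\sigma_s/2$, and those to the right of $v'$ have $\hat G>\sigma_s/2$. If $u'<v'$, then $\hat G(u')\ge-\sigma_s/2$ and $\hat G(v')\le\sigma_s/2$, so monotonicity gives

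$$|G|\le\sigma_s/2+e\quad\text{on }J_s. \tag{5}$$

Suppose first that $e\le\sigma_s/2$. If $\theta<u'$, then $G(u'-\gamma)\le0$, so $L(u')\le L(\theta)+\gamma$ by (1). If $\theta>v'$, then $G(v'+\gamma)\ge0$, so $L(v')\le L(\theta)+\gamma$. Otherwise $\theta\in J_s$. In all cases Lemma 1 gives $\min_{J_s}L\le\min_JL+r_s+\gamma$. If $J_s$ is a point, this is (b). If not, (5) gives (a).

Suppose next that $e>\sigma_s/2$. Let $\rho$ be the unscaled sketch regret. Lemma 2 says $e\le\sigma_s/4+4\rho/R$, so $e\le8\rho/R$.

Take $t\in J_s$. If $t>\theta$, then $G(t-\gamma)\le2e$. This follows from (5) when $u'<v'$, and from $\hat G(u'-\gamma)<0$ when $u'=v'$. Similarly, if $t<\theta$, then $G(t+\gamma)\ge-2e$. By (1),

$$L(t)-L(\theta)\le2e|W|+\gamma\le\frac{16\lambda_s}{R}\,\rho+\gamma .$$

The first term on the right is exactly the regret of the scaled sketch problems. Adding Lemma 1 gives (b). ∎

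*Proof of the upper bounds in Theorem 1:* Initially $|G|\le1=\sigma_0$. Apply Lemma 3 stage by stage until (b) holds. If $J_s$ is a point then (a) implies (b), so the lemma remains applicable until then.

If (b) holds at some stage, the nesting of the intervals gives $\mathrm{reg}_p(Q)\le r(x)+k\gamma$. Otherwise (a) holds at every stage, and $L$ varies by at most $\lambda_k\sigma_k$ on $J_k$. Either way,

$$\mathrm{reg}_p(Q)\le r(x)+k\gamma+(16\delta/m)^k .$$

In the randomized case, the hash functions of stage $s$ are independent of $J_{s-1}(x)$. So an application of Lemma 2 fails at some stage with probability at most $k\gamma$, and the quantile regret is then at most $1$. Averaging gives residual $(16\delta/m)^k+2k\gamma$. Since $\gamma\le n^{-2k}$, this yields the last two rows of the table.

The first mesh has total weight at most $w(y)$, and the mesh of stage $s\ge2$ has total weight at most $\lambda_{s-1}$. The sketch of stage $s$ has total weight at most $8n\lambda_s/R$. These sum to $w(y)+O(1/n)+O(1/R)=w(y)+O(1/\log n)$.

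For the first row, omit the sketch and set $J_s=W$. The mesh problems are nondecreasing in $y$, hence threshold problems, and Lemma 1 gives residual $\lambda_k$. ∎

As in [7], rejection sampling [13] removes the weights.

**Corollary 1** *(Unweighted Classification) For $k=1$ and large $n$, the upper bounds hold with $E\,r(x)$ replaced by the expected $0/1$ regret of one unweighted classifier on $X\times\{1,\dots,n\}$.*

*Proof:* For large $n$, the problems $a_i$ satisfy $\sum_i|a_i(y)|\le1$. Turn $(x,y)$ into $((x,i),I(a_i(y)>0))$ with probability $|a_i(y)|$, and discard it with the remaining probability. The $0/1$ regret on the resulting distribution is the weighted regret divided by the acceptance probability, so it is at least the weighted regret. ∎

## 5 Lower Bounds

Throughout this section $X$ is a single point. We start with two short arguments.

**Lemma 4** *(Weights and Thresholds) Suppose a $(k,n)$-reduction has residual $\varepsilon$.*

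*(i) If it always gives the labels $y=0$ and $y=1$ total weights at most $w_0$ and $w_1$, then $w_0\ge w(0)-\varepsilon/q$ and $w_1\ge w(1)-\varepsilon/(1-q)$.*

*(ii) If it uses only threshold problems, then $\varepsilon\ge\bar q/(4(n+1)^k)$.*

*Proof:* (i) Use the answers that are optimal when $y\equiv1$. Then $q(1-EQ)\le\varepsilon$. The same answers have regret at most $w_0$ when $y\equiv0$, so $(1-q)EQ\le w_0+\varepsilon$. Eliminating $EQ$ gives the first claim, and the second is symmetric.

(ii) Let $p$ be a point mass at $y$. The answers $I(y\ge t)$ have zero regret. For fixed coins, each stage has at most $n+1$ outcomes given the earlier ones, so $Q$ takes at most $T=(n+1)^k$ values. For uniform $y$ we get $\Pr(|Q-y|\le z)\le2Tz$, and hence $E|Q-y|\ge1/(4T)$. The quantile regret is at least $\bar q|Q-y|$. ∎

By (i), the largest total weight used in Theorem 1 is asymptotically optimal.

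For the remaining bounds we strengthen the reduction. An *$s$-stage linear procedure* faces an unknown density $f\in L_2[0,1]$. In each stage it chooses $n$ functions $a\in L_2[0,1]$ and receives the exact values $\int af$. It then outputs $Q\in[0,1]$. A reduction given the zero-regret answers $I(\int af>0)$ is such a procedure. Since $\int f=1$, a procedure can query any continuous affine functional of $f$.

Both proofs remove one stage at a time, by hiding a small copy of the whole problem from the first stage. Say that a density $g$ *contains $f$ in $[u,u+h]$ with mass $\sigma$* if

$$g(u+ht)=\frac\sigma hf(t)\quad(0\le t\le1),\qquad \int_0^ug=q(1-\sigma).$$

Then $G_g(u+ht)=\sigma G_f(t)$. In particular $G_g<0$ to the left of the interval and $G_g>0$ to its right. By (1),

$$\mathrm{reg}_g(Q)\ge h\sigma\,\mathrm{reg}_f(\tilde Q), \tag{6}$$

where $\tilde Q$ is $(Q-u)/h$ clipped to $[0,1]$.

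### 5.1 Deterministic reductions

Let $\mathcal F$ be the set of densities with $\|f\|_2\le2$. Put

$$h=\frac1{6n},\qquad\beta=\frac{\bar q}{12},\qquad\sigma=\beta\sqrt h .$$

**Lemma 5** *(Exact Hiding) For any $a_1,\dots,a_n\in L_2[0,1]$, there are an interval $J$ of length $h$ and a continuous affine map $\Phi$ on $L_2[0,1]$ such that, for $f\in\mathcal F$:*

1. *$\Phi f\in\mathcal F$;*
2. *$\Phi f$ contains $f$ in $J$ with mass $\sigma$;*
3. *the numbers $\int a_i\,\Phi f$ do not depend on $f$.*

*Proof:* Split $[0,1]$ into $6n$ equal cells, and subtract from each $a_i$ its average on each cell. Let the coordinates of $\phi:[0,1]\to\mathbb R^d$, with $d\le n$, be an orthonormal basis of the span of the resulting functions. Then $\phi$ integrates to zero on every cell, and $\int|\phi|^2=d$. Among the $2n$ cells in $[1/3,2/3]$, choose $J=[u,u+h]$ with $\int_J|\phi|^2\le1/2$.

The matrix $S=\int_J\phi\phi^\top$ is positive semidefinite with trace at most $1/2$, and $\int_{J^c}\phi\phi^\top=\mathrm{Id}-S$. For $e\in L_2$ supported on $J$, define

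$$(Te)(y)=-I(y\notin J)\,\phi(y)^\top(\mathrm{Id}-S)^{-1}\int_J\phi\,e .$$

Then $Te$ integrates to zero on every cell, and $\int\phi\,(e+Te)=0$. So if $\int e=0$, the function $e+Te$ is orthogonal to every $a_i$.

To keep the density nonnegative, we need one function that dominates all these corrections. Cauchy–Schwarz gives $|Te|\le\|e\|_2\,\kappa$ pointwise, where $\kappa\ge0$ is defined by

$$\kappa(y)^2=I(y\notin J)\,\phi(y)^\top(\mathrm{Id}-S)^{-1}S(\mathrm{Id}-S)^{-1}\phi(y).$$

Moreover $\|\kappa\|_2^2=\mathrm{tr}\big(S(\mathrm{Id}-S)^{-1}\big)\le2\,\mathrm{tr}\,S\le1$. (If $d=0$, take $T=0$ and $\kappa=0$.)

Define $e_f(u+ht)=(\sigma/h)(f(t)-1)$ on $J$, and $e_f=0$ elsewhere. For $f\in\mathcal F$ we have $\int e_f=0$ and $\|e_f\|_2=\beta\|f-1\|_2\le2\beta$. Set

$$\Phi f=\Big(\frac\sigma h\mathbf 1_J+e_f\Big)+\big(Te_f+2\beta\kappa\big)+\big(\alpha_-\mathbf 1_{[0,u)}+\alpha_+\mathbf 1_{(u+h,1]}\big).$$

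The constants $\alpha_\pm$ are chosen so that the masses to the left and right of $J$ are $q(1-\sigma)$ and $(1-q)(1-\sigma)$. They do not depend on $f$, because $Te_f$ integrates to zero on each cell. They are nonnegative, because $\int2\beta\kappa\le\bar q/6\le\bar q(1-\sigma)$.

All three brackets are nonnegative, so $\Phi f$ is a density satisfying claim 2. The only part that depends on $f$ is $e_f+Te_f$, which gives claim 3.

For claim 1, the first two brackets have norms at most $2\beta$ and $4\beta$. The squared norm of the third is at most $q^2/u+(1-q)^2/(1-u-h)\le3$. Hence $\|\Phi f\|_2\le6\beta+\sqrt3\le\frac14+\sqrt3<2$. ∎

**Theorem 2** *(Deterministic Lower Bound) For every deterministic $k$-stage linear procedure there is $f\in\mathcal F$ with*

$$\mathrm{reg}_f(Q)\ge\frac{\bar q}4\Big(\frac{\bar q}{180\,n^{3/2}}\Big)^k .$$

*Proof:* We use induction on $k$. For $k=0$, any output has regret at least $\bar q/4$ on one of the densities $4\cdot\mathbf 1_{[0,1/4]}$ and $4\cdot\mathbf 1_{[3/4,1]}$.

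For $k\ge1$, apply Lemma 5 to the first-stage queries. Define a new procedure that, on input $f\in\mathcal F$, runs the given one on $\Phi f$ and outputs $\tilde Q$. The first-stage answers are known constants, and all later queries are continuous affine functionals of $f$. So the new procedure needs only $k-1$ stages. The claim follows from the induction hypothesis, (6), and $h\sigma=\frac{\bar q}{12}(6n)^{-3/2}\ge\bar q/(180n^{3/2})$. ∎

### 5.2 Randomized reductions

Now the hard instance must be chosen before the queries are known. We hide the copy of $f$ among independent copies with random amplitudes.

Call a random vector $\zeta$ *cosine noise* if its coordinates are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$.

**Lemma 6** *(Shift) For cosine noise $\zeta$ and a fixed vector $\xi$, the total variation distance between $\zeta$ and $\zeta-\xi$ is at most $\frac\pi2|\xi|$, where $|\xi|$ is the Euclidean norm.*

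*Proof:* Let $\psi(z)=\cos(\pi z/2)I(|z|\le1)$. The square root of the density of $\zeta$ is the Lipschitz function $\Psi(z)=\prod_i\psi(z_i)$. Since $\int\psi^2=1$, $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2/4$, we have $\|\xi\cdot\nabla\Psi\|_2=\frac\pi2|\xi|$. By Cauchy–Schwarz, and then by integrating along the shift,

$$\tfrac12\int|\Psi(z+\xi)^2-\Psi(z)^2|\,dz\le\|\Psi(\cdot+\xi)-\Psi\|_2\le\|\xi\cdot\nabla\Psi\|_2 .$$

∎

**Theorem 3** *(Randomized Lower Bound) For every randomized $k$-stage linear procedure there is a density $f\le2$ with*

$$E\,\mathrm{reg}_f(Q)\ge\frac{\bar q^2}{16}\Big(\frac{\bar q}{408\,k^2n}\Big)^{2k}.$$

*Proof:* Put $N=144k^2n$, $h=\bar q/(2N)$, $\sigma=h/2$ and $\varepsilon_s=\frac{\bar q^2}4(h\sigma)^s$. For $0\le s\le k$ we construct a distribution $\mu_s$ on densities bounded by $2$, such that every $s$-stage procedure satisfies

$$\Pr_{f\sim\mu_s}\big(\mathrm{reg}_f(Q)\ge\varepsilon_s\big)\ge\frac12-\frac s{4k}. \tag{7}$$

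If (7) holds for deterministic procedures, it holds for randomized ones by averaging. The case $s=k$ gives expected regret at least $\varepsilon_k/4$, which proves the theorem since $h\sigma\ge(\bar q/(408k^2n))^2$.

Let $\mu_0$ choose between $2\cdot\mathbf 1_{[0,1/2]}$ and $2\cdot\mathbf 1_{[1/2,1]}$ with equal probability. An output $Q\ge1/2$ has regret at least $(1-q)^2/4$ on the first. An output $Q\le1/2$ has regret at least $q^2/4$ on the second. This gives (7) for $s=0$.

*Construction of $\mu_{s+1}$.* Split $[q-\bar q/4,\,q+\bar q/4]$ into $N$ cells $[u_i,u_i+h]$. Let $g_j$ be the density that equals $1/2$ on cell $j$ and equals

$$\frac{q(1-\sigma)}{u_j}\quad\text{and}\quad\frac{(1-q)(1-\sigma)}{1-u_j-h}$$

to the left and right of that cell. Both constants lie in $[\frac45(1-\sigma),\frac43]\subseteq[\frac12,\frac32]$.

Independently draw a uniform index $j$, densities $f_1,\dots,f_N\sim\mu_s$, and cosine noise $(\zeta_i)_{i\ne j}$. Define $e_i(u_i+ht)=(f_i(t)-1)/2$ on cell $i$, and $e_i=0$ elsewhere. Let $\mu_{s+1}$ be the law of

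$$g=g_j+e_j+\sum_{i\ne j}\zeta_ie_i .$$

We have $|e_i|\le1/2$ and $\int e_i=0$. So $g$ is a density bounded by $2$, and it contains $f_j$ in cell $j$ with mass $\sigma$.

*Removing a stage.* Let $\mathcal A$ be a deterministic $(s+1)$-stage procedure, extended arbitrarily to inconsistent answers. Let $\Lambda:L_2\to\mathbb R^n$ list its first-stage queries, and put $v_i=\Lambda e_i$. Let $V$ be the matrix with columns $(v_i)_{i\ne j}$, and set $\xi=V^+v_j$, where $V^+$ is the pseudoinverse.

We define a randomized $s$-stage procedure $\mathcal A'$. Its input plays the role of $f_j$, and it draws $j$, the other $f_i$ and $\zeta$ itself. It gives $\mathcal A$ the first-stage answer $\Lambda g_j+V\zeta$, which requires no query. It answers later queries according to

$$g'=g_j+e_j+\sum_{i\ne j}(\zeta_i-\xi_i)e_i .$$

This is allowed because $g'$ is a continuous affine function of the input. Finally it outputs $\tilde Q$, computed from the output of $\mathcal A$ and cell $j$.

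*Accuracy of the simulation.* Condition on $j$ and $f_1,\dots,f_N$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the row space of $[v_1\cdots v_N]$, and put $\tau=P_{jj}$.

Suppose $\tau\le1/2$. The $j$th column $z$ of $\mathrm{Id}-P$ satisfies $\sum_iz_iv_i=0$ and $z_j=|z|^2=1-\tau$. Hence $v_j=\sum_{i\ne j}(-z_i/z_j)v_i$, and these coefficients have squared norm $\tau/(1-\tau)\le2\tau$. It follows that $V\xi=v_j$ and $|\xi|^2\le2\tau$.

In this case the first-stage answer equals $\Lambda g'$, so $\mathcal A'$ runs $\mathcal A$ exactly on $g'$. The functions $g$ and $g'$ differ only in that $\zeta$ is replaced by $\zeta-\xi$. By Lemma 6, the simulated output of $\mathcal A$ and its true output on $g$ are within total variation distance $\frac\pi2\sqrt{2\tau}\le3\sqrt\tau$. If $\tau>1/2$, the bound $3\sqrt\tau$ holds trivially.

The index $j$ is independent of $P$, and $\mathrm{tr}\,P\le n$. Therefore

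$$E[3\sqrt\tau]\le3\sqrt{n/N}=\frac1{4k}.$$

Apply (7) to $\mathcal A'$. It follows that the true output of $\mathcal A$ on $g$ has $\mathrm{reg}_{f_j}(\tilde Q)\ge\varepsilon_s$ with probability at least $\frac12-\frac{s+1}{4k}$. By (6), this is (7) for $s+1$. ∎

Lemma 4(ii) and Theorems 2 and 3 give the lower bounds in Theorem 1.

The hard instances also explain the exponents. With perfect answers, $k$ stages of ordinary thresholds confine the quantile to an interval $J$ of length at most $n^{-k}$, and the regret is then at most $|J|\,p(J)$. This is $O(n^{-3k/2})$ for densities bounded in $L_2$, and $O(n^{-2k})$ for uniformly bounded densities. So thresholds are already optimal on the hard instances. Up to logarithms, deterministic hashing makes every distribution as easy as the first class, and random hashing makes every distribution as easy as the second.

## 6 Related Work

Quanting, its regret transform and its $1/n$ discretization term are due to Langford, Oliveira and Zadrozny [7]. Training later classifiers on the answers of earlier ones is standard in reductions such as the filter tree [2]. Shah et al. [12] study binary encodings of real labels other than thresholds, trading the error rates of individual bits against error correction.

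The closest earlier result is that of Gopalan et al. [5]. They show that convex Lipschitz functions on $[0,1]$ can be uniformly $\varepsilon$-approximated in a space of dimension $\tilde O(\varepsilon^{-2/3})$, and that this dimension is nearly optimal. This gives the exponent $3/2$ for one deterministic stage of real-valued expectations. The combination of a coarse mesh with a sketch of dyadic intervals also appears there. However, their sketch statistics are needed to accuracy about $\varepsilon^{1/3}$, so reading each one with a full-range counter brings the number of classifiers back to $1/\varepsilon$. The subtraction in (4) avoids this cost. Their lower bound concerns uniform approximation by a fixed subspace, whereas Theorems 2 and 3 concern the regret of arbitrary adaptive procedures.

Estimating quantiles by hashing dyadic intervals is familiar from the Count-Min sketch [4]. Nelson et al. [10] treat deterministic point queries using codes with few collisions, of which (3) is a multilevel version. They also review the lower bounds for that problem, from whose literature we take the idea of finding a direction of small leverage. These sketches store real numbers. So does the sketch of Backurs et al. [1], which finds a median of cost within a factor $1+\varepsilon$ of optimal from $O(\varepsilon^{-2}\log(1/\varepsilon))$ measurements. One-bit compressed sensing [9, 11] uses signs of linear measurements, with guarantees for sparse recovery and heavy hitters rather than bounds in terms of classification regret.

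Gaps between deterministic and randomized linear information are classical in function approximation [6]. Removing one stage at a time follows the round elimination method of communication complexity [8], which Chakrabarti and Stoeckl [3] use for a different linear-query problem.

## 7 Conclusion

The additive term in Quanting is optimal for threshold labels, but other labels do polynomially better with asymptotically the same regret constant. For every fixed number $k$ of stages, the optimal exponent is $3k/2$ without randomization and $2k$ with it. Up to logarithmic factors, a classifier is as useful for this task as an exact conditional expectation.

We have not closed the logarithmic gaps in Theorem 1. The construction also has large constants, and its hashed problems may be harder than threshold problems for a particular learner, so we make no claim about its empirical performance.
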